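# A Short Proof of Mächler's Variational Theorem for Penalized Likelihood Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mächler (1995) derived a differential equation and boundary conditions for the minimizers of a scatter term plus a penalty $\int\big(\frac{d^k}{dx^k}F(x,f^{(\nu)}(x))\big)^2dx$. His proof rests on a series of chain-rule and binomial identities.

We give a proof which needs none of them. The equation and both groups of boundary conditions are read off from *one identity on the real line*.

We assume the smoothness used in the original proof ($F\in C^{2k}$, $F_g$ continuous), and that the derivative of the scatter is a measure. The original end point condition on $F_g$ and its derivatives is relaxed to $F_g\ne0$. For $\nu\le1$, provisos on jumps and point masses are needed and are made explicit.

*AMS subject classifications.* Primary 62G08; secondary 49K05, 65D10.
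*Key words and phrases.* Maximum penalized likelihood; Roughness penalty; Natural boundary conditions; Extension by zero.

## 1 Introduction

A maximum penalized likelihood (MPL) estimate of a curve balances fit against roughness. Penalties that are quadratic in the curve lead to splines. Others, such as the relative change of curvature behind the "Wp" smoother of Mächler (1995), lead to nonlinear boundary value problems. These have been used for density estimation (Mächler, 1996) and for removing foregrounds in radio astronomy (Harker et al., 2009). Their common source is Theorem 1 of Mächler (1995), which we prove again here.

A small example shows the idea. Let $y$ be continuous, and let $f\in C^2[a,b]$ minimize $\int_a^b\{(f-y)^2+f'^2\}\,dx$. Then $\int_a^b\{(f-y)\eta+f'\eta'\}\,dx=0$ for every test function $\eta$ on $\mathbb R$. With $D$ denoting the derivative of distributions, this says

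$$D\big(f'\,\mathbf 1_{[a,b]}\big)=(f-y)\,\mathbf 1_{[a,b]}\qquad\text{on }\mathbb R .$$

Inside the interval we read $f''=f-y$. The right side contains no $\delta$, so $f'\mathbf 1_{[a,b]}$ has no jump, and $f'(a)=f'(b)=0$. The general theorem can be proved in the same way.

**The Original Proof.** Mächler treats the penalty as a function of $f^{(\nu)},\dots,f^{(\nu+k)}$ and writes down the general Euler–Lagrange equation and boundary conditions (his Lemma 8). He then reduces these to closed form (Lemma 2) by means of two higher chain rules and three binomial identities (Lemmas 9–11). We know of no other proof of the general theorem. Our references to his numbering follow the manuscript of April 24, 1995.

**Related Work.** The tools used below are classical. Integrating the Euler equation goes back to du Bois-Reymond (1879). Computing an Euler expression from the adjoint of a linearization is standard (Olver, 1993), and so is turning boundary values into jumps by extension by zero (Schwartz, 1966). For cubic splines, Reinsch (1967) already writes the end conditions as jump conditions, with derivatives set to zero outside the interval. The closest direct argument that we know is that of Wang, Du and Shen (2013, Theorem 1). It covers $k=0$ with $F$ linear in $f^{(\nu)}$ and a least-squares scatter.

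Our contribution is to combine these tools for general $k$, $\nu$ and $F$. No derivative of $F(x,f^{(\nu)}(x))$ is expanded, and no boundary term of a partial integration is computed.

In section 2, we state the theorem and derive it from a single identity, which is proved in Appendix A. Section 3 applies the method to the "Wp" smoother. Appendix B, which the proof does not use, shows why the hypotheses are needed.

## 2 Stationarity and the Boundary Value Problem

Let $a<b$, and let $k,\nu\ge0$ be integers with $k+\nu\ge1$. Let $F(x,g)$ be defined on the strip $[a,b]\times\mathbb R$, or on a relatively open subset $\Omega$ of it, and put $F_g=\partial F/\partial g$. The problem is to minimize

$$J[f]=\int_a^b\Big\{S(f(x),x)+\Big(\frac{d^k}{dx^k}F(x,f^{(\nu)}(x))\Big)^2\Big\}\,dx \tag{1}$$

over the class $\mathcal F$ of all $f\in C^{2k+\nu}[a,b]$ for which the graph of $f^{(\nu)}$ lies in the domain of $F$. We make two assumptions.

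**(A1)** $F$ is of class $C^{2k}$ and $F_g$ is continuous. In particular, $F$ and $F_g$ are both $C^k$, and the penalty is finite on $\mathcal F$.

**(A2)** For $f\in\mathcal F$, the derivative $S_f^{[0]}(x)=\frac{\partial S}{\partial f}(f(x),x)$ is a finite signed measure on $[a,b]$, typically an integrable function plus $\delta$ terms. For all $\eta\in\mathcal F$,

$$\frac{d}{d\epsilon}\int_a^bS(f(x)+\epsilon\eta(x),x)\,dx\,\Big|_{\epsilon=0}=\int_a^b\eta(x)\,S_f^{[0]}(x)\,dx. \tag{2}$$

Integrals include their end points. We set $S_f^{[0]}=0$ outside $[a,b]$ and define the primitives

$$S_f^{[j+1]}(x)=\int_{-\infty}^xS_f^{[j]}(t)\,dt,\qquad x\in\mathbb R,\quad j\ge0 .$$

These vanish for $x<a$ and are right-continuous. From $S_f^{[2]}$ on, they are continuous. Finally, we abbreviate

$$u(x)=F(x,f^{(\nu)}(x)),\qquad q(x)=F_g(x,f^{(\nu)}(x)),\qquad c=\tfrac12(-1)^{\nu+k+1}.$$

**Theorem 1.** *Assume (A1) and (A2), and let $f$ minimize $J$ over $\mathcal F$. Then the following hold.*

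(i) *The differential equation*
$$q\,u^{(2k)}=c\,S_f^{[\nu]}$$
*holds on $(a,b)$ in the sense of distributions. It holds pointwise at every $x\in[a,b]$ at which $S_f^{[\nu]}$, as a function on $[a,b]$, is continuous. For $\nu\ge2$, this is every $x\in[a,b]$.*

(ii) a) $\;S_f^{[1]}(b)=\dots=S_f^{[\nu]}(b)=0$.

(ii) b) *Let $e\in\{a,b\}$ and $q(e)\neq0$. If $\nu=0$, suppose also that $S_f^{[0]}$ has no point mass at $e$. Then*
$$u^{(k)}(e)=\dots=u^{(2k-1)}(e)=0 .$$

**Remark:** This is Mächler's Theorem 1, with a weaker end point condition and with two points made precise.

1. For (ii), he requires $q,q',\dots,q^{(k-1)}$ to be non-zero at both ends, which excludes even $F(x,g)=g$ when $k\ge2$. We need nothing for a), and only $q(e)\ne0$ for b).
2. He writes (i) for all $x\in[a,b]$. As the left side is continuous, this is possible only if $S_f^{[\nu]}$ is a continuous function on $[a,b]$, and then both of our provisos are satisfied. They cannot be omitted for $\nu\le1$ (Example 1).
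3. Condition (2) is his (9). The smoothness of $F$ in (A1) is the hypothesis of his Lemma 2, where we read "$m$ times differentiable" as $C^m$, as he does in Lemma 8. The sentence preceding his theorem mentions smoothness only *along curves*. With that assumption alone the theorem would be false (Example 3).

To prove the theorem, we pass to the whole line. Let $v=u^{(k)}$ on $[a,b]$ and $v=0$ elsewhere. Extend $q$ to a $C^k$ function on $\mathbb R$, for instance by its Taylor polynomials at $a$ and $b$. The distribution $q\,D^kv$ is defined, as usual, by

$$\langle q\,D^kv,\varphi\rangle=(-1)^k\int_a^bu^{(k)}\,(q\varphi)^{(k)}\,dx. \tag{3}$$

The following lemma, proved in Appendix A, is the statement that the first variation of $J$ vanishes.

**Lemma 2.** *Under the assumptions of Theorem 1,*

$$q\,D^kv=c\,S_f^{[\nu]}\qquad\text{on all of }\mathbb R. \tag{4}$$

**Proof of Theorem 1:** We look at (4) in three places.

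*Inside $(a,b)$.* Here $D^kv=u^{(2k)}$, which gives (i). Two functions that agree almost everywhere also agree wherever both are continuous.

*To the right of $b$.* Here $v=0$. Hence $S_f^{[\nu]}$ vanishes on $(b,\infty)$, and so do its derivatives $S_f^{[\nu-1]},\dots,S_f^{[1]}$. Right-continuity gives (ii) a).

*Near the end point $e$.* By mollification, (4) holds for $C^k$ test functions, so we may divide it by $q$ near $e$. Thus $D^kv=c\,S_f^{[\nu]}/q$ is there a measure without mass at $e$. Its successive primitives $D^{k-1}v,\dots,Dv,v$ are therefore functions continuous at $e$. They equal $u^{(2k-1)},\dots,u^{(k)}$ on one side of $e$ and zero on the other, which gives (ii) b). ∎

## 3 Curves with Prescribed Inflection Points

The generalized "Wp" smoother writes $f^{(\nu)}=p\,e^h$, where $p\not\equiv0$ is a fixed polynomial, and penalizes $h^{(k)}$. This corresponds to $F(x,g)=\log(g/p(x))$. Then $F_g=1/f^{(\nu)}$ is unbounded near any zero of $p$ in $[a,b]$, and Theorem 1 does not apply as it stands. Its proof does apply if we vary $h$, and it yields the equations of Mächler's Corollary 6.

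**Corollary 3 ("Wp").** *Let $\nu\ge1$, $\lambda>0$ and $x_1,\dots,x_n\in[a,b]$, and let the $\rho_i$ be differentiable. Suppose that $f$ minimizes*

$$\sum_{i=1}^n\rho_i(y_i-f(x_i))+\lambda\int_a^b\big(h^{(k)}\big)^2dx$$

*among all functions with $f^{(\nu)}=p\,e^h$ and $h\in C^k[a,b]$, or among those of them which lie in $C^{2k+\nu}[a,b]$. Put $\psi_i=\rho_i'(y_i-f(x_i))$. Then*

$$h^{(2k)}(x)=\frac{(-1)^{\nu+k}}{2\lambda(\nu-1)!}\,f^{(\nu)}(x)\sum_{i=1}^n(x-x_i)_+^{\nu-1}\psi_i \tag{5}$$

*on $(a,b)$, the points $x_i$ being excepted if $\nu=1$. Moreover, $\sum_ix_i^m\psi_i=0$ for $0\le m<\nu$, and $h^{(k)}=\dots=h^{(2k-1)}=0$ at $a$ and $b$.*

**Proof:** Adding $\epsilon x^m$ to $f$, with $m<\nu$, leaves $h$ unchanged. This gives $\sum_ix_i^m\psi_i=0$.

For a test function $\varphi$ on $\mathbb R$, put

$$f_\epsilon(x)=f(x)+\frac{(-1)^\nu}{(\nu-1)!}\int_a^b(t-x)_+^{\nu-1}f^{(\nu)}(t)\,\big(e^{\epsilon\varphi(t)}-1\big)\,dt .$$

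Then $f_\epsilon^{(\nu)}=p\,e^{h+\epsilon\varphi}$, so $f_\epsilon$ is admissible. Let $R$ denote the right side of (5). Differentiating the criterion at $\epsilon=0$ gives $\int_a^bh^{(k)}\varphi^{(k)}dx=(-1)^k\int_a^bR\,\varphi\,dx$, that is,

$$D^k\big(h^{(k)}\mathbf 1_{[a,b]}\big)=R\,\mathbf 1_{[a,b]}\qquad\text{on }\mathbb R .$$

This gives (5) wherever $R$ is continuous. Since $R$ is bounded, the end conditions follow as in the last step of the proof of Theorem 1. ∎

## 4 Summary

Under (A1) and (A2), the first variation of (1) is the identity (4). Inside the interval, it is the differential equation. Beyond the interval, it gives the conditions on the scatter. At the end points, it gives the conditions on the penalty. The same argument handles the "Wp" smoother, in spite of its singular $F$.

## Appendix A The First Variation

**Proof of Lemma 2:** Let $\eta\in\mathcal F$. For small $|\epsilon|$ we have $f+\epsilon\eta\in\mathcal F$. Put $u_\epsilon(x)=F(x,f^{(\nu)}(x)+\epsilon\eta^{(\nu)}(x))$. By (A1), the function

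$$\partial_\epsilon u_\epsilon=F_g(\cdot\,,f^{(\nu)}+\epsilon\eta^{(\nu)})\,\eta^{(\nu)}$$

depends continuously on $\epsilon$ as an element of $C^k[a,b]$. Hence $(u_\epsilon-u)/\epsilon\to q\,\eta^{(\nu)}$ in $C^k[a,b]$. Together with (2), the minimality of $f$ gives

$$\int_a^b\eta\,S_f^{[0]}\,dx+2\int_a^bu^{(k)}\big(q\,\eta^{(\nu)}\big)^{(k)}dx=0. \tag{6}$$

This is linear in $\eta$, and $\mathcal F$ is a non-empty open subset of $C^{2k+\nu}[a,b]$. So (6) holds for every test function $\eta$ on $\mathbb R$. By (3), it says that

$$D^\nu\big(q\,D^kv\big)=c\,S_f^{[0]}=D^\nu\big(c\,S_f^{[\nu]}\big).$$

The two sides of (4) therefore differ by a polynomial. Both vanish on $(-\infty,a)$, so this polynomial is zero. ∎

## Appendix B Three Counterexamples

Throughout, $[a,b]=[0,1]$.

**Example 1 (Point masses at the ends).** The convex functional $f(0)^2+(f(1)-3)^2+\int_0^1f'^2dx$ is minimized by $f(x)=1+x$, with $S_f^{[0]}=2\delta_0-2\delta_1$. It has the form (1), with $F(x,g)=g$, in two ways. For $(k,\nu)=(1,0)$, we have $u'(0)=1$, so (ii) b) needs its proviso. For $(k,\nu)=(0,1)$, equation (i) at $x=1$ would read $1=0$.

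**Example 2 (Vanishing $F_g$).** Take $k=1$, $\nu=0$, $S=0$ and $F(x,g)=x$. Every $f$ is a minimizer, and $u'\equiv1$. So (ii) b) needs $q(e)\neq0$.

**Example 3 (Smoothness along curves only).** Take $k=1$, $\nu=0$ and $S=(f-1)^2$. Choose a smooth $\beta$ with support in $(16,36)$ and $\beta(25)=10$, and put

$$F(x,g)=g+\beta(g^2/x)\quad(x>0),\qquad F(0,g)=g .$$

For any $f\in C^2[0,1]$, the ratio $r(x)=f(x)^2/x$ tends to $0$ as $x\downarrow0$ if $f(0)=0$, and to $\infty$ otherwise. Hence $u=f$ and $q=1$ near $0$. Thus $u\in C^2$ and $q$ is continuous for *every* $f\in C^2[0,1]$.

Subject to $f(0)=0$, the convex functional $J_0[f]=\int_0^1\{(f-1)^2+f'^2\}\,dx$ is minimized by

$$f_*(x)=1-\cosh(1-x)/\cosh1 .$$

Since $0\le f_*(x)\le x$, we have $J[f_*]=J_0[f_*]=\tanh1<1$.

Now let $J[f]<1$. Then $\int_0^1f^2dx<4$, and $|u(x)-u(y)|<|x-y|^{1/2}$ for $x\neq y$ by the Cauchy–Schwarz inequality. The first bound forces $r<16$ somewhere.

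If $f(0)\ne0$, then $r$ takes both values $16$ and $25$. At such points $u\le4$ and $u\ge5$ respectively, contradicting the second bound. So $f(0)=u(0)=0$. Then $r$ never reaches $16$, since at such a point $|u(x)|=4\sqrt x$. Therefore $u=f$, and $J[f]=J_0[f]\ge J[f_*]$.

Thus $f_*$ minimizes $J$ over $C^2[0,1]$, with $q\equiv1$ and no point masses. Nevertheless $u'(0)=\tanh1\ne0$, and (ii) b) fails.
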